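# ADVERSARIAL GENERALIZATION UNDER ADAM WITHOUT SMOOTHNESS: A SHARP CONVEX RATE AND BOUNDS FOR DEEP GCNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent stability bound for graph convolutional networks (GCNs) trained adversarially with Adam assumes that the maximized loss is smooth. Its exponent contains the inverse square of Adam's numerical stability constant $\varepsilon_0$. We determine what can be guaranteed without this assumption. Consider $T\ge n$ sampled Adam updates with learning rate $\eta$, on $n$ examples and $d$ parameters, with fixed decay coefficients $\beta_1^2<\beta_2$. Suppose the loss at each fixed perturbation is convex and $M$-Lipschitz. Once $n$, $d$ and $M/\varepsilon_0$ exceed a constant, the worst-case adversarial generalization gap is

$$\Theta\Big(M\eta T\sqrt{k}\,\min\Big\{1,\sqrt{k\log(ed/k)/n}\Big\}\Big),\qquad k=\min\{d,M^2/\varepsilon_0^2\}.$$

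In this class, $\varepsilon_0^{-2}$ is therefore unavoidable as a factor but unnecessary in an exponent. The lower bound is attained by a one-layer linear GCN with a designed finite set of feature attacks. After a constant number of epochs, its uniform stability does not decay with $n$, so uniform stability cannot prove the upper bound. We instead control the Gaussian width of a set that shadows Adam's trajectories. The upper bound extends to weakly convex losses at a cost exponential only in the negative curvature, and so applies to deep vanilla and residual GCNs with smooth activations and bounded weights.

## 1 INTRODUCTION

Adversarial training minimizes a maximum of losses over a threat set. A maximum of smooth functions has a kink wherever two maximizers have different gradients. This already happens for a linear GCN with a linear loss, whose structural adversarial loss is piecewise linear. For stochastic gradient descent (SGD) on convex losses, such kinks add a stability term that vanishes with the step size (Bassily et al., 2020; Xing et al., 2021). The argument uses monotonicity of subgradients, which Adam's coordinatewise rescaling destroys.

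Anonymous (2027) analyzes Adam on deep GCNs by assuming that the maximized loss is $\nu$-smooth. With gradient bound $M$, that work obtains

$$\mathrm{Gengap}\le\frac{2\eta M^2a_T}{n}\,\frac{e^{T\zeta}-1}{\zeta},\qquad a_T=\frac1{\varepsilon_0}+\frac{2Mc_T}{\varepsilon_0^2},\qquad \zeta=\eta\nu a_T,\tag{1}$$

where $c_T$ compares Adam's two moments. It identifies the $\varepsilon_0^{-2}$ term as specific to Adam, and shows that $\nu$ can grow exponentially with depth. It does not give a lower bound on the gap.

Three questions remain. **(Q1) Smoothness.** Does Adam generalize when the adversarial loss has kinks? **(Q2) The Adam-Specific Term.** Does $\varepsilon_0^{-2}$ appear in the true gap? **(Q3) The Reach of Stability.** Could a sharper stability analysis settle these questions?

Our answers involve the effective dimension $D=k\log(ed/k)$, where $k=\min\{d,M^2/\varepsilon_0^2\}$. At most $k$ coordinates of a gradient exceed $\varepsilon_0$, and these are the coordinates on which Adam differs substantially from SGD. Specifying them takes about $D$ bits.

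**Contributions.** All results concern sampled Adam with fixed $\beta_1^2<\beta_2$ and gradient bound $M\ge\varepsilon_0$.

- **A Smoothness-Free Upper Bound.** For convex losses and $T\ge n$, the gap is $O(M\eta T\sqrt{kD/n})$. If the losses are $\omega$-weakly convex, the bound is multiplied by $e^{3\omega\eta T/\varepsilon_0}$.
- **A Matching Construction.** For $T\ge n$ and $n,d,M/\varepsilon_0$ above a constant, a one-layer linear GCN with a designed finite threat set attains the convex rate. The construction works at every learning rate and loses no logarithmic factor.
- **Failure of Uniform Stability.** When $T/n$ also exceeds a constant, one replaced example changes the expected loss of this model by $\Omega(M\eta T\sqrt k)$, however large $n$ is.
- **Deep GCN Bounds.** For smooth activations, bounded weights and features, and a convex Lipschitz prediction loss, we bound the gap of vanilla and residual GCNs without assuming smoothness of the maximized loss.

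## 2 RELATED WORK

**Stability without smoothness.** Hardt et al. (2016) bound the stability of SGD on smooth losses. Bassily et al. (2020) treat nonsmooth convex losses, and Lei (2023) studies nonsmooth nonconvex ones. Xing et al. (2021) and Xiao et al. (2022) analyze adversarial training with SGD. Amir et al. (2022) show that convex gradient descent stays near one sample-independent trajectory. For Adam, we replace that trajectory by a set of small Gaussian width.

**Generalization of adaptive methods.** The closest work is Anonymous (2027), whose risk, sampling model and architectures we adopt. Nguyen et al. (2022) also obtain an exponential stability bound for Adam with fixed $\beta_2$, assuming smoothness and no momentum. Fu & Zheng (2023) use bounded updates, which cover Adam in fixed dimension. Wilson et al. (2017) and Tang et al. (2025) study particular data models. Vansover-Hager et al. (2026) prove exponential sensitivity to initialization for mirror descent. Sun & Lin (2024) give optimizer-independent adversarial bounds for GCNs. We know of no published matching upper and lower bounds on Adam's gap for nonsmooth convex losses.

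**Origins of the techniques.** Reddi et al. (2018) show that rare large gradients can make Adam move uphill. Karimireddy et al. (2019) show that sign methods can fail at a kink. We combine these effects to make Adam commit to one linear piece of the loss. Indexing the pieces by codewords follows Feldman (2016). Recording the sample in the iterate and reading it with a maximum follows Amir et al. (2021) and Schliserman et al. (2025). Our upper bound uses the Sudakov–Fernique inequality and the width of approximately sparse vectors (Plan & Vershynin, 2013). Propagating widths through compositions is in the spirit of Maurer (2016), and Lemma 2 is an elementary relative of the monotone shifts in Üstünel & Zakai (2000).

## 3 PRELIMINARIES

### 3.1 Adversarial Risk and Optimization Dynamics

Let $w\in\mathbb R^d$ collect the parameters, and let $\mathcal L_\delta(w,z)$ be the loss on example $z$ under perturbation $\delta\in\Delta$. The adversarial loss is $\widetilde{\mathcal L}(w,z)=\max_{\delta\in\Delta}\mathcal L_\delta(w,z)$, and we assume the maximum is attained. Unmarked vector norms are Euclidean.

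**Adam Optimization Dynamics.** The examples $S=(z_1,\dots,z_n)$ are independent draws from $\mathcal D$. Adam (Kingma & Ba, 2015) starts at a fixed $w_0$ with $m_0=v_0=0$. At step $t$, it draws a fresh uniform index $j_t\in[n]$ and sets $g_t=\nabla\mathcal L_\delta(w_{t-1},z_{j_t})$ at a maximizing $\delta$. A fixed rule breaks ties. The update is

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t,\qquad w_t=w_{t-1}-\frac{\eta\,\hat m_t}{\varepsilon_0+\sqrt{\hat v_t}},$$

where $\hat m_t=m_t/(1-\beta_1^t)$, $\hat v_t=v_t/(1-\beta_2^t)$, and operations are coordinatewise.

**Gap and Stability.** The adversarial generalization gap is

$$\mathrm{Gengap}=\Big|\mathbb E\Big[\mathbb E_{z\sim\mathcal D}\widetilde{\mathcal L}(w_T,z)-\frac1n\sum_{i=1}^n\widetilde{\mathcal L}(w_T,z_i)\Big]\Big|.$$

The uniform stability $\alpha$ is the supremum of $|\mathbb E[\widetilde{\mathcal L}(w_T,z)-\widetilde{\mathcal L}(w_T',z)]|$ over $z$ and over runs on two samples that differ in one example.

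### 3.2 Assumptions and Regularity Conditions

Throughout, $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, and $\eta,\varepsilon_0>0$. Positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\beta_1,\beta_2$. We assume $\widetilde{\mathcal L}(w_0,\cdot)$ is integrable.

**Assumption 1 (Admissible Iterates).** *All iterates lie in a fixed closed convex set $\mathcal W\subseteq\mathbb R^d$.*

**Assumption 2 (Bounded Gradients).** *Each $\mathcal L_\delta(\cdot,z)$ is differentiable, with gradient norm at most $M$ on $\mathcal W$, where $M\ge\varepsilon_0$.*

**Assumption 3 (One-Sided Curvature).** *For some $\omega\ge0$, each $\mathcal L_\delta(\cdot,z)+\frac\omega2\|\cdot\|^2$ is convex on $\mathcal W$.*

Unlike smoothness, Lipschitz continuity and weak convexity survive maximization. Thus $\widetilde{\mathcal L}(\cdot,z)$ is $M$-Lipschitz and $\omega$-weakly convex on $\mathcal W$. We write

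$$k=\min\{d,M^2/\varepsilon_0^2\},\qquad D=k\log(ed/k),\qquad \gamma=\eta/\varepsilon_0,\qquad \tau=\gamma T.$$

## 4 ADVERSARIAL GENERALIZATION BOUNDS WITHOUT SMOOTHNESS

Theorem 1 gives the upper bound and Theorem 2 the matching construction. Corollary 2 treats deep GCNs. The proofs are in Appendices A–C.

### 4.1 An Upper Bound through Gaussian Width

An Adam update is a momentum update plus a correction of $\ell_1$ norm at most $\gamma M^2/\varepsilon_0$. The correction may depend on the sample in any way, but it ranges over a set of small Gaussian width. For convex losses, these widths accumulate additively over training.

**Theorem 1 (Smoothness-Free Generalization Bound).** *Under Assumptions 1–3, for all $n,T\ge1$,*

$$\mathrm{Gengap}\le CM\eta T\sqrt k\,\min\Big\{1,\ e^{3\omega\tau}\Big(\sqrt{\frac Dn}+\frac1{\sqrt T}\Big)\Big\}.$$

**Remark 1 (Comparison with the Stability Bound).** In the exponent of (1), $\nu a_T$ is replaced by $3\omega/\varepsilon_0$. Positive curvature and the Adam-specific term both leave the exponent, and convex losses have no exponential factor. The price is the rate $n^{-1/2}$. For a smooth loss and sufficiently large $n$, (1) remains the smaller bound.

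### 4.2 A Matching Worst-Case Construction

The construction has two phases. In the first half of training, Adam records about $\min\{n,D\}$ sample biases in a register. The attack then selects the codeword that matches their signs. Adam ascends the associated part of the loss, so the same codeword is selected at every later step. The resulting displacement costs more on fresh examples than on the training sample.

**Theorem 2 (Lower Bounds for a One-Layer GCN).** *There is a constant $C_0$, depending only on $\beta_1,\beta_2$, with the following property. Let $\eta>0$, $T\ge n$, and $n,d,M/\varepsilon_0\ge C_0$. There are a one-layer GCN with $d$ parameters, identity activation and linear loss, a finite feature threat set with a tie-breaking rule, an initialization and a distribution such that Assumptions 1–3 hold with $\omega=0$ and*

$$\mathrm{Gengap}\ge cM\eta T\sqrt k\,\min\{1,\sqrt{D/n}\}.$$

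*If $T\ge C_0n$, the same instance has $\alpha\ge cM\eta T\sqrt k$.*

Since $D\ge1$, the two theorems match whenever $T\ge n$.

**Corollary 1 (Sharp Convex Rate).** *For $T\ge n$ and $n,d,M/\varepsilon_0\ge C_0$, the supremum of* Gengap *over instances satisfying Assumptions 1–3 with $\omega=0$ is*

$$\Theta\big(M\eta T\sqrt k\,\min\{1,\sqrt{D/n}\}\big).$$

**Remark 2 (The Adam-Specific Term).** When $M^2/\varepsilon_0^2\le d$ and $D\le n$, this rate is

$$\Theta\Big(\frac{\eta TM^3}{\varepsilon_0^2}\sqrt{\frac{\log(ed/k)}{n}}\Big).$$

The factor $\eta TM^3\varepsilon_0^{-2}$ is the one that appears in the prefactor of (1). It cannot be reduced in any bound that holds uniformly over smooth and nonsmooth convex losses at this rate in $n$.

**Remark 3 (Separation from SGD and from Stability).** Fix $\eta T$, $M$ and $\varepsilon_0$ with $M/\varepsilon_0\ge C_0$, and let $T\ge C_0n$. SGD with step $\gamma$ has gap $O(\tau M^2/\sqrt n)$ on convex losses in every dimension (Bassily et al., 2020). For $d\ge C_0$, Adam's worst-case gap tends to zero if and only if $\log d=o(n)$. Its worst-case uniform stability stays bounded away from zero even at fixed $d$. Hence no uniform stability argument can prove Theorem 1.

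### 4.3 Bounds for Vanilla and Residual GCNs

Let $g(A)$ be the symmetrically normalized adjacency matrix with self-loops. A vanilla GCN has $H^0=X$ and $H^\ell=\sigma(g(A)H^{\ell-1}W^{\ell-1})$ for $1\le\ell\le K$. A residual GCN adds $H^{\ell-1}$ to the right side. The prediction at a node is $\sigma$ applied to its first output channel.

Suppose $\sigma(0)=0$, $\sigma$ is $\mu_\sigma$-Lipschitz, and $\sigma'$ is $\nu_\sigma$-Lipschitz. Suppose every admissible input $(A',X')$ has feature rows of norm at most $C_x$, and that $A'+I$ has degrees at most $\tilde d_{\max}$. Put $R=C_x\tilde d_{\max}^{1/2}$.

**Corollary 2 (Deep GCNs under Structural and Feature Attacks).** *In this setting, let the prediction loss be convex and differentiable, with derivative bounded by $M_f$. Suppose all iterates satisfy $\max_\ell\|W^\ell\|_2\le C_W$. Set $\rho=\max\{1,\mu_\sigma C_W\}$ for the vanilla model and $\rho=1+\mu_\sigma C_W$ for the residual model. Then Theorem 1 holds with*

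$$M=\max\{\varepsilon_0,\ C'M_fKR\rho^K\},\qquad \omega=C'M_f\big(K^2R\rho^K+\nu_\sigma K^3R^2\rho^{2K}\big),$$

*where $C'$ depends only on $\mu_\sigma$ and $C_W$.*

**Remark 4 (Depth Scale).** Fix $\eta T$, $\varepsilon_0$ and the model constants, with $\rho>1$. Let $T\ge n$ and $\log d\le\sqrt n$. For any fixed $a<1$, the complete bound tends to zero when $K\le a\log\log n/(2\log\rho)$, because $\omega\tau=o(\log n)$ and $M$ is polylogarithmic in $n$. Anonymous (2027) obtains this scale by isolating one factor of (1). For a linear activation, $\nu_\sigma=0$ and the permitted depth doubles.

## 5 CONCLUSION

On convex adversarial losses, in the range of Corollary 1, Adam's worst-case gap is governed by the effective dimension $k\log(ed/k)$. The numerical stability constant controls this dimension by limiting the number of coordinates on which the update is strongly nonlinear. Uniform stability does not detect this control, since it can remain at its largest possible order while the gap tends to zero.

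## LIMITATIONS

The lower-bound instance depends on the hyperparameters and uses an edgeless graph with a designed finite threat set. We do not prove the same lower bound for the full Frobenius or spectral balls of Anonymous (2027). Sharpness is established only for $\omega=0$ in the range of Corollary 1. We do not claim that the factor $e^{3\omega\tau}$ or the depth scales in Remark 4 are optimal. The constants deteriorate as $\beta_2$ or $\beta_1^2/\beta_2$ approaches one.

## A PROOF OF THEOREM 1

### A.1 Moment Histories

The bias-corrected moments are convex combinations

$$\hat m_t=\sum_{l\le t}a_{tl}\,g_l,\qquad \hat v_t=\sum_{l\le t}b_{tl}\,g_l\odot g_l,$$

with $(1-\beta_1)\beta_1^{t-l}\le a_{tl}\le\beta_1^{t-l}$ and $(1-\beta_2)\beta_2^{t-l}\le b_{tl}\le\beta_2^{t-l}$. Since $\beta_1^2<\beta_2<1$, geometric summation gives a constant $\Lambda\ge1$ such that

$$\sum_{l\le t}\frac{a_{tl}}{\sqrt{b_{tl}}}\le\Lambda,\qquad \sum_{t\ge l}\frac{a_{tl}}{\sqrt{b_{tl}}}\le\Lambda,\qquad \sum_{l\le t}\sqrt{b_{tl}}\le\Lambda.\tag{2}$$

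In each coordinate, $\sqrt{b_{tl}}\,|g_l|\le\sqrt{\hat v_t}$, so $|\hat m_t|\le\Lambda\sqrt{\hat v_t}$. Also $\|\hat m_t\|\le M$. Therefore

$$\|w_t-w_{t-1}\|_\infty\le\Lambda\eta,\qquad \|w_t-w_{t-1}\|\le\Lambda\eta\sqrt k.\tag{3}$$

Write the update as $w_t=w_{t-1}-\gamma(\hat m_t+e_t)$, where $e_t=-\hat m_t\odot\sqrt{\hat v_t}/(\varepsilon_0+\sqrt{\hat v_t})$. Since $\|\sqrt{\hat v_t}\|\le M$, the Cauchy–Schwarz inequality gives

$$e_t\in\mathcal E:=\{e:\ \|e\|\le M,\ \|e\|_1\le M^2/\varepsilon_0\}.$$

The identities $\hat m_l-m_l=\beta_1^l\hat m_l$ and $(1-\beta_1)(m_l-g_l)=\beta_1(m_{l-1}-m_l)$ give

$$\Big\|\sum_{l\le t}(\hat m_l-g_l)\Big\|\le\frac{2M}{1-\beta_1}.\tag{4}$$

### A.2 Two Gaussian Lemmas

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and put $\operatorname{gw}(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle\xi,x\rangle$. This width is translation invariant and additive under Minkowski sums.

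Draw $2n$ independent examples $z_i^\pm$ and independent uniform signs $\chi_i$, and train on $(z_i^{\chi_i})_{i\le n}$. Call the examples $z_i^\pm$ together with the indices $j_1,\dots,j_T$ the *background*.

**Lemma 1 (Width Controls the Gap).** *Suppose each background determines a finite set $\mathcal X\subseteq\mathcal W$ with $\operatorname{gw}(\mathcal X)\le V$, such that $w_T$ is within distance $r$ of $\mathcal X$ for every $\chi$. Then $\mathrm{Gengap}\le2Mr+3MV/\sqrt n$.*

*Proof.* The functions $f_i(w)=\widetilde{\mathcal L}(w,z_i^-)-\widetilde{\mathcal L}(w,z_i^+)$ are $2M$-Lipschitz, and the signed gap is $\frac1n\mathbb E\sum_i\chi_if_i(w_T)$. Condition on the background. By the symmetry of $\chi$, the absolute value of the conditional expectation is at most

$$2Mr+\frac1n\,\mathbb E_\chi\max_{x\in\mathcal X}\sum_i\chi_if_i(x).$$

By Jensen's inequality, replacing the signs with standard Gaussians costs a factor of at most $\sqrt{\pi/2}$. The resulting process has increment variances at most $4M^2n\|x-x'\|^2$, which are those of $2M\sqrt n\langle\xi,x\rangle$. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected maximum (Vershynin, 2018, Theorem 7.2.11). The claim follows because $2\sqrt{\pi/2}<3$. ∎

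**Lemma 2 (Monotone Shifts).** *Let $\mathcal X\subset\mathbb R^d$ be finite. Suppose $\psi:\mathcal X\to\mathbb R^d$ satisfies $\|\psi(x)\|\le a$ and $\langle\psi(x)-\psi(x'),x-x'\rangle\ge0$ for all $x,x'$. Let $x(\xi)$ maximize $\langle\xi,x\rangle$ over $\mathcal X$. Then, for every $\lambda>0$,*

$$\mathbb E\exp\big(-\lambda\langle\xi,\psi(x(\xi))\rangle\big)\le e^{\lambda^2a^2/2}.$$

*Proof.* Let $N_x$ be the set of $\xi$ for which $x$ is the unique maximizer. These sets partition $\mathbb R^d$ up to a null set. Their translates $N_x+\lambda\psi(x)$ are disjoint. Otherwise, $\xi+\lambda\psi(x)=\xi'+\lambda\psi(x')$ for some $x\ne x'$, $\xi\in N_x$ and $\xi'\in N_{x'}$, which gives

$$0<\langle\xi-\xi',x-x'\rangle=-\lambda\langle\psi(x)-\psi(x'),x-x'\rangle\le0.$$

With $\varphi$ the Gaussian density, disjointness yields

$$1\ge\sum_x\int_{N_x}\varphi(\xi+\lambda\psi(x))\,d\xi=\mathbb E\exp\Big(-\lambda\langle\xi,\psi(x(\xi))\rangle-\frac{\lambda^2}2\|\psi(x(\xi))\|^2\Big).$$

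Now use $\|\psi\|\le a$. ∎

### A.3 Reductions

Lemma 1 with $\mathcal X=\{w_0\}$, together with (3), gives $\mathrm{Gengap}\le2\Lambda M\eta T\sqrt k$. This proves the first term of the minimum. It also proves the theorem when $\gamma\omega>1/4$, since then $e^{3\omega\tau}\ge\sqrt T$.

If $k=d$, let $\mathcal X$ be the set of outputs over all $\chi$. By (3), it lies in a cube of half-side $\Lambda\eta T$, so its width is at most $\Lambda\eta Td=\Lambda\eta T\sqrt{kD}$. Lemma 1 proves the theorem in this case.

From now on, assume $\gamma\omega\le1/4$ and $k=M^2/\varepsilon_0^2<d$. Then $\eta T\sqrt k=\tau M$. Translate coordinates so that $w_0=0$.

For $e\in\mathcal E$ and $b\ge0$, we have $\langle\xi,e\rangle\le bM\sqrt k+M\|(|\xi|-b)_+\|$. Moreover, $\mathbb E(|\xi_1|-b)_+^2\le e^{-b^2/2}$. Taking $b^2=2\log(d/k)$ gives

$$\operatorname{gw}(\mathcal E)\le M\sqrt k\,(b+1)\le2M\sqrt D.\tag{5}$$

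### A.4 A Proximal Trajectory Shadows Adam

Define

$$P_z(y)=\arg\min_{x\in\mathcal W}\Big\{\gamma\widetilde{\mathcal L}(x,z)+\tfrac12\|x-y\|^2\Big\}.$$

The objective is $(1-\gamma\omega)$-strongly convex. For $x=P_z(y)$ and every $x'\in\mathcal W$, this implies

$$\gamma\widetilde{\mathcal L}(x',z)\ge\gamma\widetilde{\mathcal L}(x,z)+\langle y-x,x'-x\rangle-\frac{\gamma\omega}2\|x'-x\|^2.\tag{6}$$

Suppose $y=\bar x-\gamma e$ with $\bar x\in\mathcal W$ and $e\in\mathcal E$. Comparing the objective at $x$ and $\bar x$ gives $\frac12\|x-\bar x\|^2\le2\gamma M\|x-\bar x\|$. Hence

$$\|x-\bar x\|\le4\gamma M,\qquad \|x-y\|\le5\gamma M.\tag{7}$$

Given an Adam run with corrections $e_t$, set $x_0=0$ and $x_t=P_{z_{j_t}}(x_{t-1}-\gamma e_t)$.

**Lemma 3 (Shadowing).** $\|w_T-x_T\|\le Ce^{2\omega\tau}\gamma M\sqrt T$.

*Proof.* Define $p_t$ by $x_t=x_{t-1}-\gamma(e_t+p_t)$. Then $\|p_t\|\le5M$ by (7). Put $u_t=-\gamma\sum_{l\le t}(g_l-p_l)$. By (4) and (7),

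$$\|w_t-x_t-u_t\|\le C\gamma M,\qquad \|w_{t-1}-x_t-u_{t-1}\|\le C\gamma M.$$

Assumption 3, applied at the maximizing perturbation, gives

$$\widetilde{\mathcal L}(x_t,z_{j_t})\ge\widetilde{\mathcal L}(w_{t-1},z_{j_t})+\langle g_t,x_t-w_{t-1}\rangle-\frac\omega2\|x_t-w_{t-1}\|^2.$$

Combining this with (6) at $x'=w_{t-1}$ yields

$$\langle g_t-p_t,w_{t-1}-x_t\rangle\ge-\omega\|w_{t-1}-x_t\|^2.$$

Expanding $u_t=u_{t-1}-\gamma(g_t-p_t)$ now gives

$$\|u_t\|^2\le(1+4\gamma\omega)\|u_{t-1}\|^2+C\gamma^2M^2.$$

Iterate from $u_0=0$. ∎

### A.5 Width of the Shadowing Set

Fix the background. Let $\mathcal E_t\subset\mathcal E$ be the finite set of corrections that occur at step $t$ as $\chi$ varies. Starting from $\mathcal X_0=\{0\}$, define

$$\mathcal Y_t=\mathcal X_{t-1}-\gamma\mathcal E_t,\qquad \mathcal X_t^\pm=P_{z_{j_t}^\pm}(\mathcal Y_t),\qquad \mathcal X_t=\mathcal X_t^+\cup\mathcal X_t^-.$$

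These sets are finite and depend only on the background. For every $\chi$, we have $x_t\in\mathcal X_t$. By (7), all points of $\mathcal X_t$ have norm at most $4\tau M$.

For each sign and each $x\in\mathcal X_t^\pm$, choose a preimage $y(x)\in\mathcal Y_t$ and put $\psi_\pm(x)=y(x)-(1-\gamma\omega)x$. Adding two instances of (6) shows that $\psi_\pm$ is monotone in the sense of Lemma 2. By (7), its norm is at most $a:=5\gamma M(1+\omega\tau)$.

Let $x^\pm(\xi)$ be the maximizer in $\mathcal X_t^\pm$, and put $Z_\pm=-\langle\xi,\psi_\pm(x^\pm(\xi))\rangle$. Then

$$(1-\gamma\omega)\max_{x\in\mathcal X_t}\langle\xi,x\rangle\le\max_{y\in\mathcal Y_t}\langle\xi,y\rangle+\max\{Z_+,Z_-\}.$$

Lemma 2 with $\lambda=1/a$ and Jensen's inequality give $\mathbb E\max\{Z_+,Z_-\}\le a\log(2e^{1/2})\le2a$. Together with (5), this yields

$$(1-\gamma\omega)\operatorname{gw}(\mathcal X_t)\le\operatorname{gw}(\mathcal X_{t-1})+2\gamma M\sqrt D+10\gamma M(1+\omega\tau).$$

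Since $(1-\gamma\omega)^{-1}\le e^{2\gamma\omega}$ and $D\ge1$, we obtain $\operatorname{gw}(\mathcal X_T)\le12e^{3\omega\tau}\tau M\sqrt D$. Lemmas 1 and 3 now give

$$\mathrm{Gengap}\le Ce^{3\omega\tau}\tau M^2\big(T^{-1/2}+\sqrt{D/n}\big).$$

Substituting $\tau M=\eta T\sqrt k$ proves Theorem 1. ∎

## B PROOF OF THEOREM 2

### B.1 The Instance

**Parameters.** With $\Lambda$ from (2), set

$$B=\Big\lceil\frac{40\Lambda^2}{1-\beta_1}\Big\rceil,\qquad A_0=200B^2,\qquad m=\Big\lfloor\frac{k}{A_0}\Big\rfloor,\qquad q=\Big\lfloor\frac d{(B+2)m}\Big\rfloor,$$

$$J=\min\Big\{n,\Big\lfloor\frac m6\log_2q\Big\rfloor\Big\},\qquad G=\frac M{\sqrt{A_0m}},\qquad \kappa=\frac1{100BJ\Lambda T}.$$

For large $C_0$, we have $m\ge k/(2A_0)$ and $q\ge\lfloor64d/k\rfloor\ge64$. Consequently,

$$J\ge c\min\{n,D\},\qquad J\ge\min\{n,m\},\qquad G\ge\varepsilon_0,\qquad Gm\ge cM\sqrt k.\tag{8}$$

Increasing $C_0$ makes $m$ and $J$ exceed any prescribed constant.

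**Code.** At most $2^mq^{2m/3}$ words in $[q]^m$ agree with a given word in more than $m/3$ positions. Greedy selection therefore gives at least $q^{m/3}2^{-m}\ge q^{m/6}\ge2^J$ words with pairwise agreement at most $m/3$. Encoding each letter by its position and value, we obtain sets $U_s\subset[qm]$, indexed by $s\in\{\pm1\}^J$, such that

$$|U_s|=m,\qquad |U_s\cap U_{s'}|\le m/3\quad\text{for }s\ne s'.$$

**Loss.** The parameter vector consists of a clock $\theta\in\mathbb R$, a register $r\in\mathbb R^J$, and a matrix $W\in\mathbb R^{qm\times B}$ with rows $W_b$. These occupy at most $(B+2)qm\le d$ coordinates. The remaining coordinates are unused.

Examples $z=(p,y)$ are uniform on $[J]\times\{\pm1\}$. For $i\in[B]$, let $h_i\in\mathbb R^B$ have entry $B$ in position $i$ and $-1$ elsewhere. Put $\lambda_s(z)=(3-ys_p)/2\in\{1,2\}$. The threat set is $\Delta=\{0\}\cup(\{\pm1\}^J\times[B])$, with

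$$\mathcal L_0(w,z)=G(-2\theta-yr_p),$$

$$\mathcal L_{(s,i)}(w,z)=\mathcal L_0(w,z)+G\Big(\theta+\kappa\langle s,r\rangle+\lambda_s(z)\sum_{b\in U_s}\langle W_b,h_i\rangle\Big).$$

Ties are broken lexicographically, with $+1$ preferred to $-1$.

Each loss is linear in $w$, with squared gradient norm at most $G^2(5+8mB^2)\le M^2$. Assumptions 1–3 thus hold with $\mathcal W=\mathbb R^d$ and $\omega=0$.

To realize these losses in a GCN, take an edgeless graph with one node per example, so that $g(A)=I$. Under perturbation $\delta$, give node $z$ the feature vector $\nabla\mathcal L_\delta(\cdot,z)$. Give every node the label $-1$, and use minus the product of label and prediction as the loss. A one-layer GCN with identity activation then has loss exactly $\mathcal L_\delta$.

**Initialization.** Let $T_1=\lfloor T/2\rfloor$ and $\eta'=2G\eta/(2G+\varepsilon_0)\ge2\eta/3$. Start from $r=0$, $W=0$ and $\theta=-(T_1-\frac12)\eta'$. By (3), throughout training,

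$$\|r\|_\infty\le\Lambda\eta T,\qquad \kappa\|r\|_1\le\frac\eta{100B}.\tag{9}$$

### B.2 Adam Commits to One Codeword

While $\delta=0$ is selected, $W$ stays zero and the clock advances by exactly $\eta'$ per step. Before each of the first $T_1$ steps, $\theta\le-\eta/3$, so (9) makes $\delta=0$ the unique maximizer. After step $T_1$, we have $\theta\ge\eta/3$. The clock never decreases, because its gradient is always negative.

Let $r^*$ be the register after step $T_1$. Step $T_1+1$ selects a perturbation $(s^*,i)$ with $s_p^*=\operatorname{sign}(r_p^*)$, where $\operatorname{sign}(0)=1$.

**Lemma 4 (Commitment).** *For $T_1<t\le T$, the following hold after step $t$.*

1. *The rows of $W$ outside $U_{s^*}$ are zero, and those in $U_{s^*}$ equal a common vector $u_t$.*
2. *We have $\langle\mathbf1,u_t\rangle\ge\eta(t-T_1)$ and $\phi_t:=\max_i\langle u_t,h_i\rangle\ge\eta(t-T_1)/B$.*
3. *For every example, every maximizing perturbation has the form $(s^*,i)$.*

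*Proof.* We use induction, with $u_{T_1}=0$. Suppose steps $T_1+1,\dots,t$ select $s^*$. Rows outside $U_{s^*}$ have received only zero gradients. At each such step $l$, every row in $U_{s^*}$ receives the same gradient $G\lambda_lh_{i_l}$, with $\lambda_l\in\{1,2\}$. This proves the first claim.

Restrict the moments to one of these rows, and expand

$$\Sigma_t=\sum_{i=1}^B\frac{\hat m_{t,i}}{\varepsilon_0+\sqrt{\hat v_{t,i}}}=\sum_{l=T_1+1}^t\sum_{i=1}^B\frac{a_{tl}\,g_{l,i}}{\varepsilon_0+\sqrt{\hat v_{t,i}}}.$$

Each step $l$ contributes one positive term, of size at most $a_{tl}/\sqrt{b_{tl}}$. By (2), the positive terms sum to at most $\Lambda$.

Of the negative terms, retain the $B-1$ terms with $l=t$. Each numerator is at most $-(1-\beta_1)G$. Since $\|G\lambda_lh_{i_l}\|_1\le4BG$ and $\varepsilon_0\le G$, the denominators sum to at most

$$BG+4BG\sum_{l\le t}\sqrt{b_{tl}}\le5BG\Lambda.$$

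By Cauchy–Schwarz, their reciprocals sum to at least $(B-1)^2/(5BG\Lambda)\ge B/(20G\Lambda)$. Hence

$$\Sigma_t\le\Lambda-\frac{(1-\beta_1)B}{20\Lambda}\le-1.$$

Step $t$ therefore raises $\langle\mathbf1,u\rangle$ by at least $\eta$. The average of the vectors $h_i$ is $\mathbf1/B$, so $\phi_t\ge\langle\mathbf1,u_t\rangle/B$. This proves the second claim.

Finally, consider the term $\lambda_s(z)\sum_{b\in U_s}\langle W_b,h_i\rangle$. Its maximum over $i$ is at least $m\phi_t$ for $s=s^*$, and at most $2m\phi_t/3$ for any other $s$. The difference is at least $\eta/(3B)$, which exceeds $2\kappa\|r\|_1$ by (9). The best perturbation with $s=s^*$ also beats $\delta=0$, because $\theta\ge\eta/3$. This proves the third claim and continues the induction. ∎

By Lemma 4 and (3),

$$\phi_-:=\frac{\eta T}{2B}\le\phi_T\le2B\Lambda\eta T=:\phi_+.$$

At the final iterate,

$$\widetilde{\mathcal L}(w_T,(p,y))=L_*-Gy\Big(r_p+\frac m2\phi_Ts_p^*\Big),\tag{10}$$

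where $L_*$ does not depend on $(p,y)$.

### B.3 The Codeword Correlates with the Sample

Write $z_i=(p_i,y_i)$ and $Q=\frac1n\sum_iy_is^*_{p_i}$. Let $Q_-=\max\{-Q,0\}$.

**Lemma 5 (Selection Bias).** $\mathbb EQ\ge c\sqrt{J/n}$ *and* $\mathbb EQ_-\le1/\sqrt n$.

*Proof.* Let $\mathcal F$ be generated by $p_1,\dots,p_n$ and the sampled indices. In the first $T_1$ steps, the squared register gradients do not depend on the signs $y_i$. Therefore

$$r_p^*=\sum_{i:\,p_i=p}\pi_iy_i,\qquad \pi_i=\eta\sum_{\substack{l\le T_1\\ j_l=i}}\ \sum_{t=l}^{T_1}\frac{a_{tl}\,G}{\varepsilon_0+\sqrt{\hat v_{t,p_i}}},$$

where $\hat v_{t,p}$ refers to register coordinate $p$. The weights $\pi_i$ are $\mathcal F$-measurable.

Let $N_i$ count the occurrences of index $i$ in these steps. In the inner sum, $\sqrt{b_{tl}}\,G\le\sqrt{\hat v_{t,p_i}}\le G$. Using (2) for the upper bound and the term $t=l$ for the lower bound, we get

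$$\tfrac12(1-\beta_1)\eta N_i\le\pi_i\le\Lambda\eta N_i.$$

The counts are independent of the $p_i$. Each is binomial with mean $T_1/n\ge1/3$, so $\mathbb EN_i^4\le C(T_1/n)^4$. Put $\mu=\eta T_1/n$. Since $J\le n$,

$$\mathbb E(r_p^*)^2\ge c\mu^2\frac nJ,\qquad \mathbb E(r_p^*)^4\le3\,\mathbb E\Big(\sum_{i:\,p_i=p}\pi_i^2\Big)^2\le C\mu^4\frac{n^2}{J^2}.$$

The inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ gives $\mathbb E|r_p^*|\ge c\mu\sqrt{n/J}$.

Set $I_i=\mathbb E[y_is_{p_i}^*\mid\mathcal F]$. Since $s_{p_i}^*$ is nondecreasing in $y_i$, we have $I_i\ge0$. Bessel's inequality within each group $\{i:p_i=p\}$ gives $\sum_iI_i^2\le J$. Hölder's inequality with exponents $4,2,4$ now yields

$$c\mu\sqrt{nJ}\le\mathbb E\sum_p|r_p^*|=\mathbb E\sum_i\pi_iI_i\le\Big(\mathbb E\sum_i\pi_i^4\Big)^{1/4}\Big(\mathbb E\sum_iI_i\Big)^{1/2}\Big(\mathbb E\sum_iI_i^2\Big)^{1/4}.$$

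The right side is at most $C\mu(nJ)^{1/4}(n\,\mathbb EQ)^{1/2}$. This proves the first bound.

Given $\mathcal F$, the variables $s_p^*\sum_{i:p_i=p}y_i$ are independent across $p$, and their second moments sum to $n$. Thus $Q$ has nonnegative conditional mean and conditional variance at most $1/n$. This proves the second bound. ∎

### B.4 The Generalization Gap

By (10), the population risk is $L_*$. The signed expected gap is therefore

$$\frac{Gm}2\,\mathbb E[\phi_TQ]+\frac Gn\,\mathbb E\sum_pr_p\sum_{i:\,p_i=p}y_i.$$

By (9) and Cauchy–Schwarz, the second term has absolute value at most $G\Lambda\eta T\sqrt{J/n}$. For the first term, use $\phi_TQ\ge\phi_-Q-\phi_+Q_-$ and Lemma 5. The gap is at least

$$G\eta T\Big(cm\sqrt{J/n}-\frac{Cm}{\sqrt n}-\Lambda\sqrt{J/n}\Big).$$

For large $C_0$, both $J$ and $m$ are large, and the last two terms together are at most half of the first. By (8),

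$$\mathrm{Gengap}\ge cGm\,\eta T\sqrt{J/n}\ge cM\eta T\sqrt k\,\min\{1,\sqrt{D/n}\}.$$

### B.5 Uniform Stability

Let $S$ consist of one example $(1,+1)$ and $n-1$ copies of $(2,+1)$. Let $S'$ replace the first example by $(1,-1)$. By (10), every run satisfies

$$\widetilde{\mathcal L}(w_T,(1,-1))-\widetilde{\mathcal L}(w_T,(1,+1))=G(2r_1+m\phi_Ts_1^*).$$

On $S$, we always have $s_1^*=1$. On $S'$, we have $s_1^*=-1$ unless the first example is missed in all of the first $T_1$ steps. That event has probability at most $e^{-T_1/n}$. The expectations of the displayed quantity under $S$ and $S'$ thus differ by at least

$$G\big(m\phi_--m\phi_+e^{-T_1/n}-4\Lambda\eta T\big).$$

If $T\ge C_0n$ and $C_0$ is large, this is at least $cGm\eta T$. The same difference is at most $2\alpha$. Hence $\alpha\ge cM\eta T\sqrt k$ by (8), which completes the proof of Theorem 2. ∎

## C PROOF OF COROLLARY 2

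The set $\mathcal W=\{\max_\ell\|W^\ell\|_2\le C_W\}$ is closed and convex, so Assumption 1 holds. Fix an admissible input $(A',X')$, and let $d_i$ be the degrees of $A'+I$. For a matrix $H$ with rows $H_i$, define

$$\|H\|_*=\max_i\sqrt{\tilde d_{\max}/d_i}\,\|H_i\|.$$

The formula $g(A')_{ij}=(A'+I)_{ij}/\sqrt{d_id_j}$ gives $\|g(A')H\|_*\le\|H\|_*$. We also have

$$\|X'\|_*\le R,\qquad \|H_i\|\le\|H\|_*,\qquad \|HW\|_*\le\|H\|_*\|W\|_2,\qquad \|H\odot H'\|_*\le\|H\|_*\|H'\|_*.$$

Move the parameters at unit speed along a segment in $\mathcal W$. In the norm $\|\cdot\|_*$, let $u_\ell$ be the supremum of $H^\ell$, let $u_\ell'$ be the supremum of its derivative, and let $u_\ell''$ be the Lipschitz constant of its derivative. For both architectures, the chain rule gives

$$u_\ell\le\rho u_{\ell-1},\qquad u_\ell'\le\rho u_{\ell-1}'+\mu_\sigma u_{\ell-1},$$

$$u_\ell''\le\rho u_{\ell-1}''+2\mu_\sigma u_{\ell-1}'+\nu_\sigma(C_Wu_{\ell-1}'+u_{\ell-1})^2.$$

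Starting from $u_0\le R$ and $u_0'=u_0''=0$, and using $\rho\ge1$, we obtain

$$u_\ell\le R\rho^\ell,\qquad u_\ell'\le\mu_\sigma\ell R\rho^\ell,\qquad u_K''\le C'\big(K^2R\rho^K+\nu_\sigma K^3R^2\rho^{2K}\big).$$

Along the segment, the prediction $f$ has derivative at most $\mu_\sigma u_K'$ in absolute value. This gives the stated $M$ in Assumption 2. The derivative of $f$ is Lipschitz with constant $L_f=\mu_\sigma u_K''+\nu_\sigma(u_K')^2$. Convexity of the prediction loss $\mathcal L$ then gives

$$\mathcal L(f(w'))\ge\mathcal L(f(w))+\mathcal L'(f(w))\big(f(w')-f(w)\big)\ge\mathcal L(f(w))+\langle\nabla(\mathcal L\circ f)(w),w'-w\rangle-\frac{M_fL_f}2\|w'-w\|^2.$$

Thus Assumption 3 holds with the stated $\omega$, after enlarging $C'$. All estimates are uniform over admissible inputs, so Theorem 1 applies. ∎
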